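\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sr}{\mathrm{sr}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}

\begin{document}
\title{Optimal Data-Independent Dictionaries for\\ Sparse Federated Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for greedy methods in sparse federated learning depend on the restricted condition numbers of the client losses. Jeong, Needell and Qin proposed to improve these numbers with a Gaussian dictionary, which is independent of the client data and so reveals nothing about them. For logistic regression with weights of norm at most $r$, their estimate grows exponentially in $r$. In this paper, we determine how far it can be improved by any data-independent dictionary that provides restricted isometry. Consider $\tau$-sparse models over $n$ atoms and arbitrary data of stable rank at least $s$, and put $q=(\tau/s)\log(ns/\tau^2)$. The optimal worst-case restricted condition number is of order $r^3\exp(\Theta(rq))$ for two classes, and of order $r^K\exp(\Theta(rq^{1/(K-2)}))$ for a fixed number $K\ge3$ of classes.

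The Gaussian dictionary attains these bounds. Exponential growth is unavoidable at the stable rank that suffices for linear regression, and it disappears at a larger stable rank that we identify. On the data used for the lower bound, a data-dependent dictionary achieves $O(r^2)$, so the price of data independence is exponential.
\end{abstract}

\section{Introduction}
In federated learning, clients train a common model without pooling their data. When the model is sparse in a dictionary, one can use greedy methods such as gradient matching pursuit \cite{nnw} and its federated version FedGradMP, due to Jeong, Needell and Qin \cite{jnq}. Their guarantees are governed by the \emph{restricted condition number}, which is the ratio of the restricted smoothness and restricted strong convexity constants of a loss.

For raw client data this ratio may be infinite, and a dictionary fitted to the data may leak information about them. The remedy in \cite[Section IV-D]{jnq} is to draw the dictionary $A$ with independent Gaussian entries. If the data matrix $B$ has stable rank at least a constant times $\tau\log(n/\tau)$, then $BA$ is a multiple of a restricted isometry, and the square loss is well conditioned. For logistic losses on a ball of radius $r$, the ratios given in \cite{jnq} are about $(1+e^r)^2/4$ for two classes and $(1+Ke^{2r})^2$ for $K$ classes.

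A confident classifier needs a large $r$, so the exponential matters. It could come from the analysis, from the choice of a Gaussian dictionary, or from the requirement that the dictionary ignore the data. We separate these three possibilities.

\subsection{Contributions}
Our results are as follows. Here $s$ is a lower bound on the stable rank and $q=(\tau/s)\log(ns/\tau^2)$.
\begin{itemize}
\item For every data set, a Gaussian dictionary gives the binary logistic loss a restricted condition number of at most $Cr^3e^{Crq}$ with high probability (Theorem~\ref{thm:upper}). This is $O(r^3)$ once $s$ is of order $r\tau\log(ern/\tau)$. The data need not be random.
\item \emph{Every} data-independent dictionary that provides restricted isometry has, on some data set, a restricted condition number of at least $cr^3e^{crq}$ (Theorem~\ref{thm:lower}). We assume nothing about the distribution of its entries. The Gaussian dictionary is therefore minimax optimal up to the constants.
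\item Both theorems hold for every number of classes, with absolute constants in the exponent. For many classes the optimum can be $\exp(\Theta(r\sqrt{\log K}))$, so the multiclass estimate of \cite{jnq} does not hold uniformly in $K$ (Corollary~\ref{cor:rates} and Remark~\ref{rem:multi}).
\item A data-dependent dictionary achieves $K^{O(1)}r^2$ on the hard data sets of Theorem~\ref{thm:lower}. On other data sets, no dictionary at all avoids the factor $r^{\max\{3,K\}}$ (Theorem~\ref{thm:dependent}).
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
& Dictionary & Two classes & Fixed $K\ge3$\\
\midrule
Estimate in \cite{jnq} & Gaussian & $e^{O(r)}$ & $e^{O(r)}$\\
Upper bound (Theorem~\ref{thm:upper}) & Gaussian & $r^3e^{Crq}$ & $r^K\exp(Crq^{1/(K-2)})$\\
Lower bound (Theorem~\ref{thm:lower}) & any data-independent & $r^3e^{crq}$ & $r^K\exp(crq^{1/(K-2)})$\\
Lower bound (Theorem~\ref{thm:dependent}) & any & $r^3$ & $r^K$\\
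\bottomrule
\end{tabular}
\caption{Worst-case restricted condition numbers. Constants in this table may depend on $K$.}
\end{table}

\subsection{Further related works}
For the square loss, stable rank conditions were studied by Kasiviswanathan and Rudelson \cite{kr} and by Jeong, Li, Plan and Y{\i}lmaz \cite{jlpy}. These results control Euclidean norms. The logistic loss also depends on how many points lie near each decision boundary.

For binary logistic regression with \emph{independent} Gaussian samples, polynomial dependence on $r$ is known, and so is the order $r^{-3}$ of the smallest population curvature \cite{ob,clm}. Chardon, Lerasle and Mourtada \cite{clm} obtain sharp guarantees for maximum likelihood by bounding the empirical Hessian near the true parameter. Chen and Mazumdar \cite{cm} analyze gradient descent in the same model, and multiclass asymptotics appear in \cite{tb,ams}. In our setting the rows of $BA$ can be strongly dependent, the bounds cover all sparse models in the ball, and the lower bound ranges over all dictionaries. We also quantify the regime in which the empirical curvature is exponentially smaller than the population curvature.

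We handle the dependence with the Gaussian Brascamp--Lieb inequality, in the form given by Chen, Dafnis and Paouris \cite{cdp}. Inequalities of this type have recently been applied to random features and sketches \cite{msw,yang}. Our lower bound uses a second moment argument of the kind familiar from symmetric perceptrons \cite{apz}. To apply it to an arbitrary dictionary, we tilt a measure on sparse combinations of atoms. The general idea of gaining concentration by tilting appears in the work of Eldan \cite{eldan} and Austin \cite{austin}.

\subsection{Organization}
Section~\ref{sec:setup} defines the problem. Section~\ref{sec:main} proves the upper and lower bounds. Section~\ref{sec:ext} treats other dictionaries and the consequences for FedGradMP, and Section~\ref{sec:con} concludes. The remaining proofs are in the Appendix.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sr(B)=\|B\|_F^2/\|B\|^2$ for the stable rank. The letters $c,C$ denote positive absolute constants that may change from line to line. The standard Gaussian measure in any dimension is $\gamma$, and $p(t)=\gamma([-t,t])$. The function $p$ is increasing and concave on $[0,\infty)$, and
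\begin{equation}\label{eq:p}
\tfrac12\min\{t,1\}\le p(t)\le\min\{t,1\},\qquad 1-p(t)\le e^{-t^2/2}.
\end{equation}

\section{Sparse Logistic Regression with a Dictionary}\label{sec:setup}
It suffices to consider one client. A \emph{data matrix} is a matrix $B\in\R^{l\times m}$ whose rows $b_1,\dots,b_l$ are unit vectors. A \emph{dictionary} is a matrix $A\in\R^{m\times n}$, and its columns are called atoms. The features are $z_j=A^Tb_j$. A model with $K$ classes is a matrix $X=(x_1,\dots,x_{K-1})$ with columns in $\R^n$, and we put $x_K=0$. Given labels $k_1,\dots,k_l$, the loss is
\[
h(X)=-\frac1l\sum_{j=1}^l\log\pi_{k_j}(z_j),\qquad
\pi_k(z)=\frac{e^{\inner{z,x_k}}}{\sum_{i=1}^Ke^{\inner{z,x_i}}}.
\]
For $K=2$ this is the binary loss of \cite{jnq} after rescaling $x_1$ by a factor of two. The second derivative in a direction $V=(v_1,\dots,v_{K-1})$, with $v_K=0$, does not involve the labels:
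\begin{equation}\label{eq:H}
H(X,V)=\frac1l\sum_{j=1}^l\ \sum_{1\le k<k'\le K}\pi_k(z_j)\pi_{k'}(z_j)\inner{z_j,v_k-v_{k'}}^2.
\end{equation}
As in \cite[Section IV-D]{jnq}, we measure conditioning through the Hessian. Let $\rho^-$ and $\rho^+$ be the infimum and supremum of $H(X,V)/\|V\|_F^2$ over all $X$ and $V\ne0$ with $\tau$-sparse columns and $\max_k\|x_k\|\le r$.

We call the pair $(B,A)$ \emph{balanced} if
\begin{equation}\label{eq:bal}
\tfrac12\|x\|\le l^{-1/2}\|BAx\|\le2\|x\|\qquad\text{for all $\tau$-sparse }x.
\end{equation}
We set $\kappa_r(B,A)=\rho^+/\rho^-$ for balanced pairs, and $\kappa_r(B,A)=\infty$ otherwise. The inner sum in \eqref{eq:H} is the variance of $\inner{z_j,v_k}$ when $k$ has law $\pi(z_j)$. It is thus at most $\sum_k\inner{z_j,v_k}^2$, so $\rho^+\le4$ for balanced pairs.

\begin{rem}
Condition \eqref{eq:bal} is the restricted isometry for which the dictionary is introduced in \cite{jnq}. It also fixes the scale of $A$. Some normalization is necessary, since shrinking $A$ has the same effect as shrinking $r$.
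\end{rem}

\begin{assumption}\label{as}
We have $K\ge2$, $1\le\tau\le n$, $r\ge1$ and $s\ge C_0K\tau\log(Kn/\tau)$, where $C_0$ is a sufficiently large absolute constant.
\end{assumption}

For fixed $K$ this is the stable rank condition of \cite{jnq}. We impose it throughout. Define
\[
d=\max\{K-2,1\},\qquad D=\log\frac{ns}{\tau^2},\qquad q=\frac{\tau D}{s}.
\]
Assumption~\ref{as} gives $D\ge1$ and $q\le1/2$. Let $\varepsilon>0$ solve $p(\varepsilon)^d=q$. Our bounds are expressed through the function
\begin{equation}\label{eq:Gamma}
\Gamma(u)=\min_{t\ge\varepsilon}\ \frac{e^{ut}}{p(t)^{d+2}},\qquad u>0.
\end{equation}
We write $\Gamma_0(u)$ for the same minimum taken over all $t>0$.

\begin{rem}
Informally, curvature comes from features within distance $t$ of $d$ decision boundaries. Such features have frequency $p(t)^d$, and each contributes about $p(t)^2e^{-O(rt)}$. The constraint $t\ge\varepsilon$ appears because some sparse model may leave a region of Gaussian measure about $q$ with no features in it.
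\end{rem}

The next lemma lets us absorb powers of $K$ into a constant dilation of $t$. Its proof is in the Appendix.

\begin{lem}[Dilation]\label{lem:dil}
For every $a\ge1$ there is $M\ge1$, depending only on $a$, such that $p(Mt)^d\ge\min\{2/3,\,K^ap(t)^d\}$ for all $t>0$ and $K\ge2$.
\end{lem}

\section{The Optimal Restricted Condition Number}\label{sec:main}

\subsection{Upper Bound for the Gaussian Dictionary}
In this subsection $A$ has independent standard Gaussian entries, and $B$ is any data matrix with $\sr(B)\ge s$. Equivalently, $\|B\|^2\le l/s$. We use two published results.

\begin{lem}[{\cite[Theorem 1.1]{jlpy}}, applied to sparse unit vectors]\label{lem:rip}
For $u\ge1$, with probability at least $1-3e^{-u^2}$, every $\tau$-sparse unit vector $x$ satisfies
\[
\big|\|BAx\|-\|B\|_F\big|\le C\|B\|\big(\sqrt{\tau\log(en/\tau)}+u\big).
\]
\end{lem}

\begin{lem}[{\cite[Theorem 1(i)]{cdp}}]\label{lem:bl}
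Let $z_1,\dots,z_l$ be jointly Gaussian vectors, each with law $\gamma$, whose joint covariance matrix has operator norm at most $\alpha$. Then $\E\prod_jf(z_j)\le(\int f^\alpha\,d\gamma)^{l/\alpha}$ for every measurable $f\ge0$.
\end{lem}

It follows that the features obey the Chernoff bound for $s$ independent samples.

\begin{lem}\label{lem:chernoff}
For a Borel set $E\subset\R^n$, let $\widehat\gamma(E)$ be the fraction of indices $j$ with $z_j\in E$. Then
\[
\PP\{\widehat\gamma(E)\le\gamma(E)/2\}\le e^{-s\gamma(E)/8}.
\]
\end{lem}
\begin{proof}
Each $z_j$ has law $\gamma$, and the joint covariance $BB^T\otimes I_n$ has norm at most $l/s$. Lemma~\ref{lem:bl} with $\alpha=l/s$ and $f=2^{-(s/l)\mathbf 1_E}$ gives $\E\,2^{-s\widehat\gamma(E)}\le(1-\gamma(E)/2)^s$. By Markov's inequality the probability is at most $(2/e)^{s\gamma(E)/2}\le e^{-s\gamma(E)/8}$.
\end{proof}

We apply this to the following sets.

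\begin{lem}\label{lem:geom}
Let $u_1,\dots,u_{d+1}$ lie in the unit ball, let $\|v\|=1$ and $t>0$, and put $\beta=p(t)/(4d)$. Then the set
\[
E=\Big\{z:\ \max_{i\le d}|\inner{z,u_i}|\le t,\quad\inner{z,u_{d+1}}\le t,\quad|\inner{z,v}|\ge\beta\Big\}
\]
has $\gamma(E)\ge p(t)^d/8$.
\end{lem}
\begin{proof}
Let $E_0$ be the set defined by the first condition. By \v Sid\'ak's inequality \cite{sidak}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence $\gamma(E_0)\ge p(t)^d$.

Write a standard Gaussian vector as $z=yv+w$ with $w\perp v$, and let $F(a)=\PP\{\max_{i\le d}|\inner{w,u_i}|\le a\}$. This event depends on a projection of $w$ of dimension at most $d$. A change of variables therefore gives $F(\theta a)\le\theta^dF(a)$ for $\theta\ge1$. Given $y$ with $|y|<t$, the probability of $E_0$ lies between $F(t-|y|)$ and $F(t+|y|)$. Since $\beta\le t/(4d)$, it is at most $e^{1/4}F(t)$ for $|y|\le\beta$, and at least $F(t)/2$ for $|y|\le2\beta$. Since $2\beta\le1/2$, the density of $y$ varies by a factor of at most $e^{1/8}$ on $[-2\beta,2\beta]$. As $2e^{3/8}<3$, we obtain
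\[
\gamma(E_0\cap\{|y|<\beta\})\le3\,\gamma(E_0\cap\{\beta\le|y|\le2\beta\}).
\]
Thus $E_0\cap\{|y|\ge\beta\}$ has measure at least $p(t)^d/4$. This set is symmetric, so at least half of its measure lies in $\{\inner{z,u_{d+1}}\le0\}$.
\end{proof}

These lemmas give our first main result.

\begin{thm}\label{thm:upper}
Let $B$ be a data matrix with $\sr(B)\ge s$, and let $A$ be standard Gaussian. With probability at least $1-(2n/\tau)^{-5\tau}$, condition \eqref{eq:bal} holds with $0.9$ and $1.1$ in place of $1/2$ and $2$, and $\rho^-\ge cK^{-5}/\Gamma(Cr)$. In particular,
\[
\kappa_r(B,A)\le CK^5\,\Gamma(Cr).
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:rip} with $u=c\sqrt s$, the first assertion fails with probability at most $3e^{-cs}\le3(2n/\tau)^{-10\tau}$.

Let $a$ be a large absolute constant, and take $M$ from Lemma~\ref{lem:dil}. Let $t_*\ge\varepsilon$ attain the minimum defining $\Gamma(6Mr)$, and put
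\[
t=Mt_*,\qquad P=p(t)^d,\qquad\beta=\frac{p(t)}{4d},\qquad\delta=\beta\sqrt{\frac{P}{512(d+2)}}.
\]
Then $P\ge\min\{2/3,K^aq\}$ and $\delta\ge c(P/K)^{3/2}$. In each coordinate subspace of dimension $\tau$, choose $\delta$-nets of the unit ball and of the unit sphere, each of size at most $(3/\delta)^\tau$. Consider all tuples $(u_1,\dots,u_{d+1},v)$ with each $u_i$ in a net of a ball and $v$ in a net of a sphere. The logarithm of their number is at most
\begin{equation}\label{eq:count}
(d+2)\tau\log\frac{3en}{\tau\delta}\le C_1K\tau\log\frac{Kn}{\tau P}\le\frac{sP}{128},
\end{equation}
where $C_1\ge5$ is absolute. If $P\ge2/3$, the last inequality follows from Assumption~\ref{as}. If $P\ge K^aq$, it follows for large $a$ from $\log(Kn/(\tau P))\le\log(n/(\tau q))\le D$ and $sP\ge K^a\tau D$.

By Lemmas~\ref{lem:chernoff} and \ref{lem:geom} and a union bound, the set $E$ of every net tuple has $\widehat\gamma(E)\ge P/16$, except with probability $e^{-sP/128}$. By \eqref{eq:count} this is at most $(2n/\tau)^{-10\tau}$. The two failure probabilities sum to at most $(2n/\tau)^{-5\tau}$. Assume that neither failure occurs.

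Take $X$ and $V$ as in the definition of $\rho^-$. Relabel the first $K-1$ classes so that $\|v_1\|^2\ge\|V\|_F^2/K$. Set $v=v_1/\|v_1\|$ and $u_i=x_i/r$ for $i\le d+1$, so that $u_2=0$ when $K=2$. Approximate each of these $d+2$ vectors by a net point in the same coordinate subspace. Each error $\Delta$ is $\tau$-sparse with $\|\Delta\|\le\delta$. By \eqref{eq:bal}, the fraction of $j$ with $|\inner{z_j,\Delta}|>\beta/2$ is at most $16\delta^2/\beta^2=P/(32(d+2))$. Hence a fraction at least $P/32$ of the indices satisfy
\[
|\inner{z_j,x_1}|\le2rt,\qquad\max_{k\le K}\inner{z_j,x_k}\le2rt,\qquad|\inner{z_j,v}|\ge\beta/2.
\]
For these indices $\pi_1(z_j)\pi_K(z_j)\ge e^{-6rt}/K^2$. Keeping only the pair $(1,K)$ in \eqref{eq:H}, we get
\[
\frac{H(X,V)}{\|V\|_F^2}\ge\frac P{32}\cdot\frac{e^{-6rt}}{K^2}\cdot\frac{\beta^2}{4K}
\ge\frac{c}{K^5}\,e^{-6Mrt_*}p(t_*)^{d+2}=\frac{c}{K^5\,\Gamma(6Mr)}.
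\]
Since $\rho^+\le4$, the theorem follows.
\end{proof}

\subsection{Lower Bound for All Data-Independent Dictionaries}
We look for a sparse model in which class $K$ is competitive only on a small simplex that contains no data. For $y\in\R^d$, define
\[
\nu(y)=\max\Big\{y_1,\dots,y_d,\,-\frac{y_1+\dots+y_d}{\sqrt d}\Big\},\qquad\psi_u(y)=e^{-u\nu(y)}\nu(y)^2.
\]
The function $\nu$ is nonnegative and positively homogeneous. It equals $|y|$ when $d=1$. The following estimates are proved in the Appendix.

\begin{lem}\label{lem:simplex}
We have $|y_1|\le2d\,\nu(y)$ for all $y$, and $\gamma\{\nu\le t\}\le p(4t)^d$ for all $t>0$. Moreover, for $M\ge1$,
\[
\int_{\{\nu>\varepsilon/(4M)\}}\psi_{r/16}\,d\gamma\le\frac{C}{\Gamma(r/(128M))},\qquad
\int\psi_{r/16}\,d\gamma\le\frac C{\Gamma_0(r/128)}.
\]
\end{lem}

Call a dictionary $A$ \emph{regular} if $\frac18\|x\|\le m^{-1/2}\|Ax\|\le8\|x\|$ for all $\tau$-sparse $x$. A \emph{frame} is a matrix $W\in\R^{m\times d}$ with orthonormal columns. It is \emph{admissible} if its range lies in the span of some $\tau$ atoms.

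\begin{lem}\label{lem:reduce}
If $A$ is regular and $W$ is an admissible frame, then every data matrix $B$ satisfies
\[
\frac1{\kappa_r(B,A)}\le\frac{2^{10}K^4}{l}\sum_{j=1}^l\psi_{r/8}\big(\sqrt m\,W^Tb_j\big).
\]
\end{lem}
\begin{proof}
We may assume that $(B,A)$ is balanced. Write $\sqrt m\,W=AU$, where $U\in\R^{n\times d}$ has at most $\tau$ nonzero rows. Regularity gives $1/8\le\|U\theta\|\le8$ for unit vectors $\theta$. Put $x_i=(r/8)Ue_i$ for $i\le d$. If $K\ge3$, also put $x_{d+1}=-(r/8)U(e_1+\dots+e_d)/\sqrt d$. These vectors are $\tau$-sparse and have norm at most $r$. Let every column of $V$ equal $Ue_1$. With $y^{(j)}=U^Tz_j=\sqrt m\,W^Tb_j$, formula \eqref{eq:H} becomes
\[
H(X,V)=\frac1l\sum_j\pi_K(z_j)\big(1-\pi_K(z_j)\big)\big(y^{(j)}_1\big)^2.
\]
For $K\ge3$ we have $\pi_K(z_j)\le e^{-r\nu(y^{(j)})/8}$. For $K=2$ the same bound holds for $\pi_1(z_j)\pi_2(z_j)$. Since $\|V\|_F^2\ge1/64$, Lemma~\ref{lem:simplex} gives $\rho^-\le256d^2\,l^{-1}\sum_j\psi_{r/8}(y^{(j)})$. On the other hand, \eqref{eq:bal} gives $\rho^+\ge H(0,V)/\|V\|_F^2\ge1/(4K^2)$.
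\end{proof}

To find an empty simplex, we must control the correlation between two frames. Let
\[
S_t=\{y:\nu(y)\le t\text{ or }\nu(-y)\le t\},\qquad
\Psi_t(\varrho)=\varrho^2\min\Big\{1,\frac{10dt}{\sqrt{1-\varrho^2}}\Big\},
\]
with $\Psi_t(1)=1$.

\begin{lem}\label{lem:cov}
Let $W,W'$ be frames, let $g$ be standard Gaussian in $\R^m$, and let $\omega=\gamma(S_t)$. Then
\[
\PP\{W^Tg\in S_t,\ W'^Tg\in S_t\}-\omega^2\le\omega\,\Psi_t(\|W^TW'\|).
\]
\end{lem}
\begin{proof}
Put $\varrho=\|W^TW'\|$. Since $S_t$ is symmetric, its decomposition by Hermite degree is $\mathbf 1_{S_t}=\omega+\sum_{k\ge2}f_k$. Using the singular value decomposition of $W^TW'$, rotate $W^Tg$ and $W'^Tg$ so that their coordinates form independent pairs with correlations in $[0,\varrho]$. Rotations preserve the norms $\|f_k\|_{L^2(\gamma)}$. Expanding in product Hermite polynomials and applying Cauchy--Schwarz in each degree, we bound the left side by
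\[
R(\varrho):=\sum_{k\ge2}\varrho^k\|f_k\|_{L^2(\gamma)}^2\le\omega\varrho^2.
\]
The number $R(\varrho)$ is the covariance of $\mathbf 1_{S_t}(y)$ and $\mathbf 1_{S_t}(\varrho y+\sqrt{1-\varrho^2}\,y')$ for independent standard Gaussian $y,y'$. Since $S_t\subset\{|y_1|\le2dt\}$, conditioning on $y$ gives $R(\varrho)\le2dt\,\omega/\sqrt{1-\varrho^2}$. This proves the lemma for $\varrho\ge1/2$. For $\varrho\le1/2$, use $R(\varrho)\le4\varrho^2R(1/2)\le10dt\,\omega\varrho^2$.
\end{proof}

The next lemma is the main step. Regularity only bounds the correlations between disjoint sparse combinations of atoms by a constant. We show that every regular dictionary nevertheless supports a distribution of nearly orthogonal frames.

\begin{lem}\label{lem:frames}
Let $A$ be regular, $\tau\ge2d$ and $t>0$. Put $L=\max\{1,\log(n/\tau),\log(1/t)\}$. There is a probability measure $\mu$ on admissible frames such that independent $W,W'\sim\mu$ satisfy
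\[
\E\exp\big(\lambda\Psi_t(\|W^TW'\|)\big)\le1.01\qquad\text{for }0\le\lambda\le c\,\tau L/d^3.
\]
\end{lem}
\begin{proof}
We first record an elementary fact. Suppose that $\E e^{\theta\xi}\le2e^{\theta^2\sigma^2/2}$ for all real $\theta$. Averaging over a centered Gaussian $\theta$ of variance $1/(2\sigma^2)$ gives $\E e^{\xi^2/(4\sigma^2)}\le2\sqrt2$. Jensen's inequality then gives $\E e^{c_1\xi^2/\sigma^2}\le1.005$ with $c_1=10^{-3}$. By convexity, any $J$ such variables, independent or not, satisfy
\begin{equation}\label{eq:subg}
\E\exp\Big(\frac{c_1}{J\sigma^2}\sum_{i=1}^J\xi_i^2\Big)\le1.005.
\end{equation}
Write $\varrho=\|W^TW'\|$, and recall that $\Psi_t(\varrho)\le\varrho^2\le1$.

\emph{Case 1: $L\le30d$.} By regularity the first $\tau$ atoms are linearly independent. In their span choose $d$ mutually orthogonal subspaces of dimension $k=\lfloor\tau/d\rfloor\ge\max\{2,\tau/(2d)\}$. Let the columns $w_i$ of $W$ be independent and uniform on the unit spheres of these subspaces. Then $\varrho=\max_i|\xi_i|$, where $\xi_i=\inner{w_i,w_i'}$ satisfies $\E e^{\theta\xi_i}\le e^{\theta^2/(2k)}$. By \eqref{eq:subg},
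\begin{equation}\label{eq:sphere}
\E\exp(c_1k\varrho^2/d)\le1.005.
\end{equation}
This suffices, because $c\tau L/d^3\le30c\tau/d^2\le c_1k/d$ for small $c$.

\emph{Case 2: $L=\log(1/t)>30d$.} Use the same measure. It suffices to treat $\lambda=c_1kL/d$. On the event $1-\varrho^2\ge t$ we have $\Psi_t(\varrho)\le10de^{-L/2}\varrho^2\le\varrho^2/L$. By \eqref{eq:sphere}, this event contributes at most $1.005$.

The density of $1-\xi_i^2$ is proportional to $x^{(k-3)/2}(1-x)^{-1/2}$ on $(0,1)$. The second factor is increasing, so $\PP\{1-\xi_i^2<t\}\le t^{(k-1)/2}\le e^{-kL/4}$. The complementary event therefore contributes at most $de^{\lambda-kL/4}\le de^{-L/4}\le0.005$.

\emph{Case 3: $L=\log(n/\tau)>30d$.} Now put $k=\lfloor\tau/(2d)\rfloor\ge\tau/(4d)$. Choose $d$ disjoint blocks of $n'=\lfloor n/d\rfloor$ indices, and note that $n'/k\ge n/\tau$. By \cite[Lemma 10.12]{fr}, each block contains at least $(n'/(4k))^{k/2}\ge e^{kL/4}$ subsets $I$ of size $k$ whose pairwise intersections have size less than $k/2$. Fix a block, and let $T$ be the set of the corresponding vectors $A\mathbf 1_I/\sqrt{mk}$. By regularity they are distinct and have norm at most $8$.

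Put $\Lambda=kL/1024$, and let $\phi_*\in\R^m$ be a global maximizer of
\[
Q(\phi)=\log\sum_{\zeta\in T}e^{\inner{\phi,\zeta}}-\frac{\|\phi\|^2}{2\Lambda}.
\]
It exists because $Q(\phi)\to-\infty$ as $\|\phi\|\to\infty$. Draw $\zeta,\zeta'$ independently from $T$, with probabilities proportional to $e^{\inner{\phi_*,\,\cdot\,}}$. Stationarity gives $\phi_*=\Lambda\E\zeta$, so $\|\phi_*\|\le8\Lambda$. Hence every point of $T$ has probability at most $e^{128\Lambda}/|T|\le e^{-kL/8}\le1/2$, and $\PP\{\zeta\ne\zeta'\}\ge1/2$. Adding the two inequalities $Q(\phi_*\pm\phi)\le Q(\phi_*)$ gives
\[
\E e^{\inner{\phi,\zeta-\zeta'}}\le e^{\|\phi\|^2/\Lambda}\qquad\text{for all }\phi\in\R^m.
\]

Independently for each block $i$, let $w_i$ have the law of $\zeta-\zeta'$ conditioned on $\zeta\ne\zeta'$. Then $\|w_i\|\le16$ and $\E e^{\inner{\phi,w_i}}\le2e^{\|\phi\|^2/\Lambda}$. Moreover, $w_i=Au_i/\sqrt m$, where the vectors $u_i$ have norm at least $1$ and have disjoint supports of total size at most $2kd\le\tau$. By regularity, the matrix $W_0=(w_1,\dots,w_d)$ has smallest singular value at least $1/8$. Let $\mu$ be the law of the admissible frame $W=W_0(W_0^TW_0)^{-1/2}$. Two independent copies satisfy
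\[
\varrho^2\le2^{12}\sum_{i,i'=1}^d\inner{w_i,w'_{i'}}^2.
\]
These $d^2$ inner products meet the hypothesis of \eqref{eq:subg} with $\sigma^2=512/\Lambda$. Therefore $\E e^{\lambda\varrho^2}\le1.005$ for $\lambda\le2^{-21}c_1\Lambda/d^2$, and this bound is at least $c\tau L/d^3$.
\end{proof}

We can now state and prove the lower bound.

\begin{thm}\label{thm:lower}
Let $\tau\ge2d$ and $m\ge37s$. For every probability distribution on dictionaries $A\in\R^{m\times n}$, there is a data matrix $B$ with $\lceil36s\rceil$ linearly independent rows and $\sr(B)\ge s$ such that
\[
\PP_A\big\{\kappa_r(B,A)\ge cK^{-4}\,\Gamma(cr)\big\}\ge0.9.
\]
\end{thm}

\begin{rem}
The columns of the matrices $X$ and $V$ used in the proof share one support of size at most $\tau$. The lower bound therefore also applies to row-sparse models, and to definitions that require strong convexity only between feasible points.
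\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $l=\lceil36s\rceil\le37s\le m$. Let $G\in\R^{l\times m}$ be standard Gaussian with rows $g_j$, and put $b_j=g_j/\|g_j\|$. Let $\mathcal G$ be the event that the rows are linearly independent, that $\|G\|\le3\sqrt m$, and that $\sqrt m/2\le\|g_j\|\le2\sqrt m$ for all $j$. Gaussian concentration gives $\PP(\mathcal G)\ge1-Cle^{-cm}\ge0.99$. On $\mathcal G$ we have $\|B\|\le6$, and hence $\sr(B)\ge s$. By Fubini's theorem it suffices to fix $A$ and show that, with probability at least $0.9$ over $G$, both $\mathcal G$ and the claimed bound hold.

Suppose first that $A$ is not regular, and fix a $\tau$-sparse vector $x$ that witnesses this. With probability at least $0.99$, the norm $\|GAx\|$ is within a factor $2$ of $\sqrt l\,\|Ax\|$. If $\mathcal G$ also holds, then $l^{-1/2}\|BAx\|$ is within a factor $4$ of $m^{-1/2}\|Ax\|$. So \eqref{eq:bal} fails, and $\kappa_r(B,A)=\infty$.

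Now let $A$ be regular. Let $a\ge2$ be a large absolute constant, take $M$ from Lemma~\ref{lem:dil}, and put $t=\varepsilon/(4M)$. Since $p(\varepsilon)^d=q<2/3$, that lemma gives $p(4t)^d\le K^{-a}q$. By Lemma~\ref{lem:simplex},
\[
\omega:=\gamma(S_t)\le2K^{-a}q\le1/4.
\]
Take $L$ and $\mu$ from Lemma~\ref{lem:frames}. By \eqref{eq:p}, $\log(1/q)\le d\log(1/p(t))\le2dL$. Since $s/\tau=D/q$,
\[
D=\log(n/\tau)+\log D+\log(1/q)\le L+D/2+2dL.
\]
Thus $D\le6dL$. For large enough $a$, it follows that
\begin{equation}\label{eq:budget}
2l\omega\le148K^{-a}\tau D\le c\,\tau L/d^3,
\end{equation}
where $c$ is the constant of Lemma~\ref{lem:frames}.

Call a frame $W$ \emph{empty} if $W^Tg_j\notin S_t$ for all $j$. Let $Y$ be the $\mu$-measure of the set of empty frames, so that $\E Y=(1-\omega)^l$. Independence of the rows, Lemma~\ref{lem:cov}, Lemma~\ref{lem:frames} and \eqref{eq:budget} give
\[
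\frac{\E Y^2}{(\E Y)^2}\le\E_{W,W'}\Big(1+\frac{\omega\Psi_t(\|W^TW'\|)}{(1-\omega)^2}\Big)^l
\le\E_{W,W'}\,e^{2l\omega\Psi_t(\|W^TW'\|)}\le1.01.
\]
By Chebyshev's inequality, $Y\ge\E Y/2$ with probability at least $0.96$.

It remains to control the points just outside the simplex. Define
\[
Y'=\int\mathbf 1\{W\text{ is empty}\}\,\frac1l\sum_j\psi_{r/16}(W^Tg_j)\,d\mu(W),\qquad
\eta=\int_{\{\nu>t\}}\psi_{r/16}\,d\gamma.
\]
Then $\E Y'\le(1-\omega)^{l-1}\eta\le2\eta\,\E Y$. By Markov's inequality, $Y'\le50\eta\,\E Y$ with probability at least $0.96$. So with probability at least $0.91$, the event $\mathcal G$ holds, $Y>0$ and $Y'/Y\le100\eta$. In that case some admissible frame satisfies $l^{-1}\sum_j\psi_{r/16}(W^Tg_j)\le100\eta$. On $\mathcal G$, homogeneity of $\nu$ gives $\psi_{r/8}(\sqrt m\,W^Tb_j)\le4\psi_{r/16}(W^Tg_j)$. Lemmas~\ref{lem:reduce} and \ref{lem:simplex} now yield
\[
\frac1{\kappa_r(B,A)}\le CK^4\eta\le\frac{CK^4}{\Gamma(r/(128M))}.\qedhere
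\]
\end{proof}

To combine the two theorems, define the minimax value
\[
\kappa^\star=\inf_{\mathcal D}\ \sup_{B:\ \sr(B)\ge s}\ \operatorname*{median}_{A\sim\mathcal D}\ \kappa_r(B,A).
\]
Here $\mathcal D$ ranges over all distributions on $\R^{m\times n}$, and $B$ over all data matrices with $m$ columns.

\begin{cor}\label{cor:rates}
Let $\tau\ge2d$ and $m\ge37s$. Then $cK^{-4}\Gamma(cr)\le\kappa^\star\le CK^5\Gamma(Cr)$. In particular:
\begin{enumerate}
\item There are positive constants $c_K,C_K$, depending only on $K$, such that
\[
c_K\,r^{d+2}\exp(c_K\,rq^{1/d})\le\kappa^\star\le C_K\,r^{d+2}\exp(C_K\,rq^{1/d}).
\]
\item If $C\sqrt{\log K}\le r\le K^{1/3}$, then $\log\kappa^\star$ lies between two absolute constant multiples of $r\sqrt{\log K}$, however large $s$ is.
\end{enumerate}
\end{cor}
The proof is in the Appendix.

\begin{rem}[Interpretation for two classes]
When $s$ is a constant multiple of $\tau\log(2n/\tau)$, the quantity $q$ is of constant order and $\kappa^\star=e^{\Theta(r)}$ as $r$ grows. The exponential order in \cite{jnq} is then optimal among all data-independent dictionaries. As $s$ increases, the exponent falls in proportion to $q$. We have $\kappa^\star=O(r^3)$ if and only if $s=\Omega(r\tau\log(ern/\tau))$.
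\end{rem}

\begin{rem}[Comparison with the multiclass estimate]\label{rem:multi}
Take $r=K^{1/3}$ with $K$ large. The Gaussian dictionary is balanced with high probability, so on the data of Theorem~\ref{thm:lower} the actual ratio $\rho^+/\rho^-$ is at least $e^{cr\sqrt{\log K}}$ with probability above $0.8$. This exceeds the ratio $(1+Ke^{2r})^2$ stated in \cite{jnq}. The derivation there bounds every logit by $r$, which is valid for the unit rows of $B$ but not for the rows of $BA$.
\end{rem}

\section{Discussion and Extensions}\label{sec:ext}

\subsection{Dictionaries that depend on the data}
The two factors in $r^{d+2}\exp(\Theta(rq^{1/d}))$ behave differently when the dictionary may look at the data.

\begin{thm}\label{thm:dependent}
\leavevmode
\begin{enumerate}
\item If the data matrix $B$ has $l\ge2s+1$ rows and they are linearly independent, then some dictionary satisfies $\kappa_r(B,A)\le K^Cr^2$.
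\item Let $\tau\ge d$. In every sufficiently large dimension $m$, there is a data matrix $B$ with $\sr(B)\ge s$ such that every dictionary satisfies $\kappa_r(B,A)\ge cK^{-4}\Gamma_0(cr)\ge c_Kr^{d+2}$.
\end{enumerate}
\end{thm}
The proof is in the Appendix. The first part applies to the data of Theorem~\ref{thm:lower}. On those data, with two classes and $q$ of constant order, data independence raises the restricted condition number from $O(r^2)$ to $e^{\Omega(r)}$.

\subsection{Sub-Gaussian dictionaries}
Lemma~\ref{lem:rip} also holds for dictionaries of independent random signs, but Theorem~\ref{thm:upper} does not. Take $K=2$, $B=I$ and $x_1=re_1$. Every logit is then $\pm r$, so $\kappa_r(B,A)\ge H(0,V)/H(X,V)\ge e^r/4$ at any stable rank. This is the known obstruction for Bernoulli designs \cite{clm}. It shows that restricted isometry alone cannot give a subexponential bound.

\subsection{Consequences for FedGradMP}
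One Gaussian dictionary serves all $N$ clients. By a union bound, Theorem~\ref{thm:upper} holds for all of them with probability at least $1-N(2n/\tau)^{-5\tau}$, provided each has stable rank at least $s$. No similarity between their data sets is needed.

The convergence theorem \cite[Theorem 5]{jnq} needs a restricted condition number below $2$, since otherwise its parameter $\beta_1$ is negative or undefined. By Theorem~\ref{thm:dependent}, once $r$ exceeds an absolute constant, no balanced dictionary and no stable rank hypothesis can guarantee this for binary logistic regression. Covering larger radii requires a convergence analysis that tolerates large condition numbers.

\section{Conclusion}\label{sec:con}
We determined the best worst-case restricted condition number that a data-independent dictionary can give sparse logistic regression, and showed that the Gaussian dictionary attains it. The bounds match up to absolute constants multiplying $r$ and fixed powers of $K$. We have not identified those constants, and the lower bound assumes $\tau\ge2d$ and $m\ge37s$. It also remains open whether a data-dependent dictionary can achieve a polynomial in $r$ on every data set satisfying the stable rank condition.

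\appendices
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:dil}]
Let $P(t)=p(t)^d$, let $\Omega(t)=P(t)/(1-P(t))$, and write $x=1-p(t)$. The ratio of $tp'(t)/p(t)$ to $x\log(e/x)$ is positive and continuous. It tends to $1$ as $t\to0$ and to $2$ as $t\to\infty$, so it is bounded below by some $c>0$. Since $1-P(t)\le\min\{1,dx\}$,
\[
t\,(\log\Omega)'(t)=\frac{d\,tp'(t)/p(t)}{1-P(t)}\ge c\max\{1,dx\}\log(e/x)\ge c\log(ed)\ge\frac c2\log K.
\]
For $x\ge1/d$ we used that $x\log(e/x)$ increases on $(0,1]$. Integration gives $\Omega(Mt)\ge K^{(c/2)\log M}\Omega(t)\ge3K^aP(t)$ for large $M$. Finally, $P=\Omega/(1+\Omega)\ge\min\{2/3,\Omega/3\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:simplex}]
We have $y_1\le\nu(y)$ and $-y_1=-\sum_iy_i+\sum_{i\ge2}y_i\le(\sqrt d+d-1)\nu(y)$. This proves the first claim.

The simplex $\{\nu\le t\}$ has volume $((d+\sqrt d)t)^d/d!\le(2et)^d$, so its Gaussian measure is at most $(2.2t)^d$. For $t\le1/4$ this suffices, since concavity gives $p(4t)\ge4tp(1)\ge2.7t$. For $t\ge1/4$, let $\bar\Phi$ be the Gaussian tail function. By log-concavity,
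\[
\frac{\bar\Phi(4t)}{\bar\Phi(t)}\le\frac{\bar\Phi(t+3/4)}{\bar\Phi(t)}\le\frac{\bar\Phi(1)}{\bar\Phi(1/4)}<\frac12.
\]
Hence $\gamma\{\nu\le t\}\le(1-\bar\Phi(t))^d\le p(4t)^d$.

Now put $r'=r/16$ and $t=\varepsilon/(4M)$. Since $e^{-r'\nu}\nu^2\le\int_\nu^\infty r'e^{-r'u}u^2\,du$, Fubini's theorem gives
\[
\int_{\{\nu>t\}}\psi_{r'}\,d\gamma\le\int_t^\infty r'e^{-r'u}u^2\,p(4Mu)^d\,du.
\]
By \eqref{eq:p} and $r\ge1$, we have $u\le2(1+16r'u)\,p(4Mu)$. For $u\ge t$, definition \eqref{eq:Gamma} gives $e^{-r'u/2}p(4Mu)^{d+2}\le1/\Gamma(r/(128M))$. What remains is at most $4\int_0^\infty r'e^{-r'u/2}(1+16r'u)^2\,du$, which is an absolute constant. The same computation with $t=0$ and $M=1$ gives the bound with $\Gamma_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
The first assertion follows from Theorems~\ref{thm:upper} and \ref{thm:lower}. Since $p(\varepsilon)=q^{1/d}\le2^{-1/d}$, the number $\varepsilon$ is bounded in terms of $K$. By \eqref{eq:p}, $q^{1/d}\le\varepsilon\le C_Kq^{1/d}$. Using $p(t)\le t$, we get for every $u>0$
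\[
\Gamma(u)\ge e^{u\varepsilon/2}\,\Gamma_0(u/2),\qquad
\Gamma_0(u)\ge\min_{t>0}\frac{e^{ut}}{t^{d+2}}=\Big(\frac{eu}{d+2}\Big)^{d+2}.
\]
For $u\ge1$, the choice $t=\varepsilon+1/u$ gives $\Gamma(u)\le e^{1+u\varepsilon}(2u)^{d+2}$. This proves part 1.

At $t=2\sqrt{\log K}$, \eqref{eq:p} gives $p(t)^d\ge1-d/K^2\ge3/4>q$. Hence $t\ge\varepsilon$, and since $d+2\le3d$,
\begin{equation}\label{eq:crude}
\Gamma(u)\le3\exp(2u\sqrt{\log K})\qquad\text{for all }u>0,\ K\ge2.
\end{equation}
The hypothesis of part 2 forces $K$ to be large. Then $t_1=\frac12\sqrt{\log K}$ satisfies $1-p(t_1)\ge K^{-1/2}$. For $t\le t_1$ and $u\le K^{1/3}$, it follows that $p(t)^{-K}\ge e^{\sqrt K}\ge e^{ut_1}$. For $t\ge t_1$ we have $e^{ut}\ge e^{ut_1}$. Thus $\Gamma(u)\ge e^{ut_1}$. The powers of $K$ are absorbed because $r\ge C\sqrt{\log K}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dependent}]
For part 1, let $l_1=\lfloor l/2\rfloor$ and $l_2=l-l_1$. Both are at least $s$. Apply Theorem~\ref{thm:upper} at radius $1$ to the data matrices $I_{l_1}$ and $I_{l_2}$, and fix feature matrices $Z_1$ and $Z_2$ satisfying its conclusions. By \eqref{eq:crude}, $Z_1$ has $\rho^-\ge K^{-C}$ at radius $1$. Since the rows of $B$ are linearly independent, there is a dictionary with
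\[
BA=\begin{pmatrix}Z_1/r\\ Z_2\end{pmatrix}.
\]
For $\tau$-sparse $x$ we have $0.4\,l\|x\|^2\le\|BAx\|^2\le1.21\,l\|x\|^2$, so the pair is balanced. The first block contributes to $H(X,V)$ exactly $l_1/(lr^2)$ times the Hessian form of $Z_1$ at $(X/r,V)$. The second block contributes a nonnegative amount. Therefore $\rho^-\ge K^{-C}/(3r^2)$, while $\rho^+\le4$.

For part 2, let $b$ be uniform on the unit sphere of $\R^m$, and put $\eta_0=\int\psi_{r/8}\,d\gamma>0$. The law of $\sqrt m\,W^Tb$ is the same for all frames $W$, and it converges to $\gamma$ as $m\to\infty$. Since $\psi_{r/8}$ is bounded and continuous, $\E\psi_{r/8}(\sqrt m\,W^Tb)\le2\eta_0$ for all large $m$. Fix such an $m\ge4s$. The frames form a compact set. By the uniform law of large numbers, for large $l$ there are unit vectors $b_1,\dots,b_l$ with
\[
\sup_W\frac1l\sum_j\psi_{r/8}(\sqrt m\,W^Tb_j)\le3\eta_0,\qquad
\frac1{4m}I\preceq\frac1lB^TB\preceq\frac4mI.
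\]
Then $\sr(B)\ge m/4\ge s$, and every $A$ for which $(B,A)$ is balanced is regular. Such an $A$ has an admissible frame because $\tau\ge d$. Since $\psi_{r/8}\le\psi_{r/16}$, Lemmas~\ref{lem:reduce} and \ref{lem:simplex} give $1/\kappa_r(B,A)\le CK^4/\Gamma_0(r/128)$. The polynomial lower bound on $\Gamma_0$ was shown in the preceding proof.
\end{proof}

\end{document}
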